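# Limits of detecting confounding via non-Gaussian sources in multivariate linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear models in which $\ell$ independent hidden sources influence $d$ predictors and one target through a randomly rotated mixing matrix. Janzing and Schölkopf detect such confounding from covariances alone, and we ask when the non-Gaussianity of the sources adds anything. We assume identically distributed, symmetric, sub-Gaussian sources with bounded density, and that $d$ is at most a small multiple of $\ell$. Then $n$ samples are within total variation distance $O(\sqrt{nd}/\ell)$ of samples from an unconfounded model with the same covariances. For sources with excess kurtosis $\kappa\neq0$, a simple test succeeds with $O(\ell^2/d)$ samples. When $1\ll d\ll\ell$ we also find the exact optimal power at this threshold. It is attained by correlating squared residuals with leverages.

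## 1 Introduction

A regression of a target $Y$ on predictors $\mathbf X=(X_1,\dots,X_d)$ may reflect a causal influence or hidden common causes. Janzing and Schölkopf (2018) model the latter by $\ell\ge d$ independent sources, as in Independent Component Analysis (ICA). They recognize confounding from the orientation of the regression vector relative to the covariance matrix of $\mathbf X$. Rendsburg et al. (2022) correct their estimator for samples of size proportional to $d$. These methods use second moments only. The sources need merely be uncorrelated, $\ell$ drops out of the population analysis, and the orientation is uninformative when the covariance matrix is a multiple of the identity.

The obvious way to improve on this is to use the independence of the sources. If they are non-Gaussian, confounding generically makes the regression residual dependent on $\mathbf X$. This underlies the methods of Hoyer et al. (2008) and Entner et al. (2012), and the recent fourth-order test of Nath and Yuan (2026) is in a similar spirit. We determine how many samples any such improvement needs. For the sources described in the abstract, our contributions are the following:

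- For $d\le c_0\ell$, no method can tell a confounded model from an unconfounded one with the same covariances unless $n$ is at least of order $\ell^2/d$ (Theorem 1). For $\kappa\ne0$ this order is attained (Theorem 2).
- If $1\ll d\ll\ell$ and $nd/\ell^2\to t$, the optimal power equals that of detecting a shift of size $|\kappa|\sqrt t/2$ in one standard Gaussian variable. A classical regression diagnostic attains it (Theorem 3).
- We exhibit a range of sample sizes in which the regression vector is estimated accurately, is entirely non-causal, and $\mathbf X$ is visibly non-Gaussian, yet confounding is undetectable (Section 5).

The closest earlier result that we know is due to Leeb and Steinberger (2019), in a line of work going back to Diaconis and Freedman (1984) and Hall and Li (1993). For the same kind of randomly rotated model they show that the $F$-test remains valid when, in our notation, $n^2/\log\ell\to0$. They allow more general sources and treat most rotations individually, whereas we average over the rotation. In exchange, Theorem 1 covers every statistic under the sharp condition $nd/\ell^2\to0$. Reeves (2016) bounds the distance of a single random projection from a Gaussian, for general vectors and $d$ at most logarithmic in $\ell$. Bi et al. (2026) quantify how the kurtosis of a scalar mixture decays with $\ell$. The lower bounds of Anderson et al. (2014) and Auddy and Yuan (2023) concern recovery of the mixing matrix.

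Our bound cannot be obtained by showing that the data are nearly Gaussian. At the threshold, their relative entropy from Gaussian data is of order $d$. The point is that the target accounts for only a fraction $O(1/d)$ of it.

## 2 Model for confounding with independent sources

**Definition 1 (regular sources).** The components of $\mathbf Z=(Z_1,\dots,Z_\ell)$ are i.i.d. and symmetric. They have unit variance and a bounded density, and $\mathbb E Z_1^{2k}\le K^k(2k-1)!!$ for some $K$ and all $k$. We set $\kappa:=\mathbb EZ_1^4-3$.

The moment condition expresses sub-Gaussianity. Uniform sources and symmetric finite Gaussian mixtures are examples. Throughout, the source law is fixed and regular. Constants may depend on it unless they are called absolute, and $C$ may change from line to line.

**Definition 2 (generically mixed confounding).** Fix a $d\times\ell$ matrix $M_0$ of rank $d<\ell$ and vectors $\mathbf a\in\mathbb R^d$, $\mathbf c_0\in\mathbb R^\ell$. Draw a Haar distributed orthogonal $\ell\times\ell$ matrix $O$ once, and put $M=M_0O$ and $\mathbf c=O^T\mathbf c_0$. Then draw $n$ independent samples from
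$$\mathbf X=M\mathbf Z,\qquad Y=\mathbf a^T\mathbf X+\mathbf c^T\mathbf Z .$$
Their joint law, averaged over $O$, is denoted by $P_{\rm conf}$.

Models with independent Gaussian entries in $M$ and $\mathbf c$, as simulated by Janzing and Schölkopf, are mixtures of these when $\ell>d$. The rotation does not affect the covariance matrix $\Sigma:=MM^T$, the regression vector $\mathbf a':=\mathbf a+\Sigma^{-1}M\mathbf c$, or the confounding strength
$$\beta:=\frac{\|\mathbf a'-\mathbf a\|^2}{\|\mathbf a\|^2+\|\mathbf a'-\mathbf a\|^2}.$$

An *$m$-frame* is an $\ell\times m$ matrix with orthonormal columns. Put $U:=M^T\Sigma^{-1/2}$ and write $(I-UU^T)\mathbf c=\sigma u$ with $\|u\|=1$. The residual level $\sigma$ does not depend on $O$, and we assume $\sigma>0$. Then $(U,u)$ is a uniformly distributed $(d+1)$-frame, and
$$\mathbf X=\Sigma^{1/2}W,\qquad Y=\mathbf a'^T\mathbf X+\sigma e,\qquad W:=U^T\mathbf Z,\quad e:=u^T\mathbf Z. \tag{1}$$

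**Definition 3 (unconfounded twin).** An *unconfounded model* is given by the structural equations (1), with $e$ replaced by centered noise of unit variance that is independent of $(\mathbf Z,O)$. If this noise is Gaussian, we call the model the *twin* and denote the law of $n$ samples by $P_{\rm twin}$.

The twin has the same law of $\mathbf X$ and the same covariances as the confounded model. Its regression vector is causal, so it has $\beta=0$.

## 3 Lower bound on the sample size

**Theorem 1 (indistinguishability).** There are constants $c_0,C>0$ such that, for $1\le d\le c_0\ell$ and all $n,M_0,\mathbf a,\mathbf c_0$,
$$\mathrm{TV}(P_{\rm conf},P_{\rm twin})\le C\frac{\sqrt{nd}}{\ell}.$$

Adding further independent noise to $Y$ in both models cannot increase this distance.

Let $\gamma_m$ denote the standard Gaussian measure on $\mathbb R^m$ and also its density. For $m$-frames $V,V'$ with rows $v_j,v_j'$, define
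$$Q:=\sum_{i,j}\langle v_i,v_j'\rangle^4,\qquad Q_0:=\frac{3m(m+2)}{(\ell+2)^2},\qquad \delta:=C_0\frac{m+\log\ell}{\ell},$$
where $C_0$ is a large absolute constant. For independent uniform frames, $\mathbb EQ=Q_0$. Since $\sum_{i,j}\langle v_i,v'_j\rangle^2=m$, we always have $Q\ge\ell^{-2}$. Our main tool is proved in the appendix.

**Lemma 1 (overlap of two projections).** For every $\varepsilon\in(0,1)$ there are $c_1,C_1>0$ with the following property. For $1\le m\le c_1\ell$ there are a centered ball $B\subset\mathbb R^m$ and a set $\mathcal G$ of $m$-frames such that:

1. $\mathcal G$ has uniform measure at least $1-\ell^{-2}$ and is invariant under right multiplication by orthogonal matrices.
2. Every $V\in\mathcal G$ satisfies $\max_j\|v_j\|^2\le\delta$ and $\mathbb P(V^T\mathbf Z\notin B)\le e^{-c_1\ell}$.
3. Let $L_V$ be the density, relative to $\gamma_m$, of $V^T\mathbf Z$ conditioned to lie in $B$. For all $V,V'\in\mathcal G$, the overlap $F:=\int L_VL_{V'}\,d\gamma_m$ satisfies
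$$F\le e^{C_1Q},\qquad\text{and}\qquad F\le1+\Big(\frac{\kappa^2}{24}+\varepsilon\Big)Q\quad\text{if }Q\le c_1 .$$

For one-dimensional normalized sums, the constant $\kappa^2/24$ is known from the $\chi^2$ central limit theorem (Bobkov et al., 2019). In Lemma 1 the dimension may be proportional to $\ell$, and then neither projection need be close to Gaussian.

**Lemma 2 (concentration of the overlap).** Let $V,V'$ be independent and uniform on $\mathcal G$. For $x\ge0$ and $0\le\lambda\le\ell/(C\delta^2)$,
$$\mathbb P\big(\sqrt Q\ge\sqrt{Q_0}+x\big)\le4e^{-\ell x^2/(C\delta^2)},\qquad \mathbb Ee^{\lambda Q}\le e^{C\lambda Q_0}.$$

*Proof.* Put $A=VV'^T$. The function $\big(\sum_{i,j}\min(A_{ij}^2,\delta^2)^2\big)^{1/2}$ equals $\sqrt Q$ on $\mathcal G\times\mathcal G$. It is $2\delta$-Lipschitz in each frame for the Frobenius norm, and its mean over uniform frames is at most $\sqrt{Q_0}$.

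An $L$-Lipschitz function on $SO(\ell)^2$ exceeds its mean by $x$ with probability at most $e^{-(\ell-2)x^2/(24L^2)}$ (Meckes, 2019, Theorem 5.17). Conditioning on $\mathcal G\times\mathcal G$ costs at most a factor $4$, which gives the first claim.

Now use $Q\le2Q_0+2(\sqrt Q-\sqrt{Q_0})_+^2$ and integrate the tail. This gives $\mathbb Ee^{\lambda Q}\le e^{2\lambda Q_0}(1+C\lambda\delta^2/\ell)$. Finally, $\delta^2/\ell\le CQ_0$. ∎

We combine a second moment bound with the convexity behind Han's (1978) inequality.

*Proof of Theorem 1.* We may assume $nd\le\ell^2$. Apply Lemma 1 with $m=2d$ and $\varepsilon=1/2$. Draw $V$ uniformly from $\mathcal G$, and then draw an $n\times m$ array with independent rows of law $L_V\gamma_m$. Let $\tilde P_k$ be the law of its first $k$ columns.

In total variation, $\tilde P_{d+1}$ is within $\ell^{-2}+ne^{-c_1\ell}\le C/\ell$ of the law of $n$ samples of $(W,e)$ in the confounded model. The same holds for $\tilde P_d\otimes\gamma_n$ and the twin. In both models, the data arise from these samples by the same map (1).

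Put $f(k):=\mathrm{KL}(\tilde P_k\|\gamma_{nk})$. By the chain rule,
$$f(k+1)-f(k)=\mathrm{KL}(\tilde P_{k+1}\|\tilde P_k\otimes\gamma_n).$$
This equals $f(1)$ plus the mutual information between column $k+1$ and the preceding $k$ columns. The columns are exchangeable because $\mathcal G$ and $B$ are invariant. The increments are therefore non-decreasing in $k$, and
$$\mathrm{KL}(\tilde P_{d+1}\|\tilde P_d\otimes\gamma_n)\le\frac{f(m)-f(d)}{m-d}. \tag{2}$$

The squared $L^2(\gamma_{nm})$ norm of the density of $\tilde P_m$ is $\mathbb EF^n$. Moreover, $n\delta^2/\ell\le C(d+\log^2\ell)/\ell$. This is as small as we wish for small $c_0$, since $\ell\ge1/c_0$. Jensen's inequality and Lemmas 1 and 2 give
$$f(m)\le\log\mathbb EF^n\le\log\mathbb Ee^{C_1nQ}\le Cnd^2/\ell^2 .$$
Thus (2) is at most $Cnd/\ell^2$, and Pinsker's inequality completes the proof. ∎

Choosing $m$ only slightly larger than $d$ yields the exact constant. We consider the *critical regime*
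$$d\to\infty,\qquad d/\ell\to0,\qquad nd/\ell^2\to t\in(0,\infty). \tag{3}$$

**Lemma 3 (information in the target).** Assume (3), and construct $\tilde P_k$ as above from Lemma 1 with a fixed $\varepsilon\in(0,1)$ and $m=\lceil(1+\varepsilon^{1/4})d\rceil$. Then
$$\limsup\mathrm{KL}(\tilde P_{d+1}\|\tilde P_d\otimes\gamma_n)\le\frac{\kappa^2t}{8}+Ct\,\varepsilon^{1/4},$$
where $C$ does not depend on $\varepsilon$.

The proof is in the appendix.

## 4 Tests for non-confounding that attain the bound

We use two standard facts, which hold for every fixed frame (Vershynin, 2018, Theorems 4.6.1 and 6.2.1). First, for $n\ge d$ the sample covariance matrix of $W$ is within $O_P(\sqrt{d/n})$ of $I$ in operator norm. Second, the Hanson–Wright inequality gives
$$\|W^T\Gamma W-\operatorname{tr}\Gamma\|_{L^p}\le C_p\|\Gamma\|_F. \tag{4}$$

For symmetric matrices $A,A'$, direct expansion shows
$$\operatorname{Cov}(\mathbf Z^TA\mathbf Z,\mathbf Z^TA'\mathbf Z)=2\operatorname{tr}AA'+\kappa\sum_jA_{jj}A'_{jj}. \tag{5}$$
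Given the frame, confounding therefore yields $\operatorname{Cov}(e^2,\|W\|^2)=\kappa D$, where $D:=\sum_ju_j^2\|U_j\|^2$ and the $U_j$ are the rows of $U$. Since $\mathbb Eu_j^4\le3/\ell^2$ and $\operatorname{Var}\|U_j\|^2\le2d/\ell^2$, Cauchy–Schwarz gives
$$\mathbb E|D-d/\ell|\le\sqrt{6d}/\ell. \tag{6}$$

**Theorem 2 (matching sample size).** Let $\kappa\ne0$, $\alpha\in(0,1)$ and $K_4<\infty$. There are a constant $C$ and a test such that the following holds whenever $1\le d<\ell$ and $n\ge C\ell^2/d$. The test rejects with probability at least $1-\alpha$ under $P_{\rm conf}$. It rejects with probability at most $\alpha$ under every unconfounded model with $\mathbb Ee^4\le K_4$.

*Proof.* Compute the least squares vector $\hat{\mathbf a}$ and the sample covariance $\hat\Sigma$ on the first half of the data. On the second half, let $\hat s^2$ be the mean of $(Y-\hat{\mathbf a}^T\mathbf X)^2$. Let $\hat\omega$ be the sample covariance of this squared residual with $\mathbf X^T\hat\Sigma^{-1}\mathbf X$. Reject if $|\hat\omega|>C'\hat s^2\sqrt{d/n}$.

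By scaling, take $\sigma=1$. All $O_P$ bounds below are uniform over the models considered, and $n\ge Cd$. The two variables are $(e+b^TW)^2$ and $W^T\Gamma W$, where $b$ and $\Gamma$ depend only on the first half. With high probability $I/2\preceq\Gamma\preceq2I$. Also $\|b\|^2=O_P(d/n)$, because $\mathbb E\,eW=0$ and $\mathbb E\,e^2\|W\|^2\le Cd$.

Condition on the frame and the first half. By (4) and Chebyshev's inequality, $\hat s^2\in[1/2,2]$ with high probability, and $\hat\omega$ is within $O_P(\sqrt{d/n})$ of the true covariance $\omega$.

Without confounding, (5) gives $\omega=O(\|b\|^2)$. A large $C'$ therefore ensures level $\alpha$. With confounding, (5) gives
$$\omega=2b^T\Gamma b+\kappa\sum_j(u_j+\langle U_j,b\rangle)^2\,U_j^T\Gamma U_j,$$
so $|\omega|\ge|\kappa|D/4-O(\|b\|^2)$.

It remains to see that $\ell D/d$ is bounded away from zero in probability, uniformly in $d<\ell$. For large $d$ this follows from (6). For bounded $d$, use $\ell D\ge\ell\sum_ju_j^2U_{j1}^2$. The right side is almost surely positive for each $\ell$, and it tends to $1$ in probability by the law of large numbers. Hence the test rejects with the required probability once $d/\ell$ exceeds a large multiple of $\sqrt{d/n}$. ∎

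For the optimal constant we must use the whole sample. Let $\hat e_i$ be the least squares residuals, and let $h_i$ be the leverages, that is, the diagonal entries of the hat matrix. Define
$$T:=\sqrt n\;\widehat{\operatorname{corr}}\big((\hat e_i^2)_{i\le n},(h_i)_{i\le n}\big).$$
Its square is the studentized Breusch–Pagan statistic of Koenker (1981), with leverage as the only covariate.

**Theorem 3 (optimal power).** Assume (3) and put $\mu:=\kappa\sqrt t/2$. Let $z_\alpha$ be the upper $\alpha$-quantile of $\mathcal N(0,1)$.

(a) Under $P_{\rm conf}$, $T$ converges in law to $\mathcal N(\mu,1)$. Under unconfounded models with a fixed noise law satisfying $0<\operatorname{Var}e^2<\infty$, it converges to $\mathcal N(0,1)$.

(b) Every sequence of tests of asymptotic level $\alpha$ under $P_{\rm twin}$ has limiting power at most $\mathbb P(\mathcal N(|\mu|,1)>z_\alpha)$ under $P_{\rm conf}$. This holds even if the tests know the source law, $\ell$, $\Sigma$, $\mathbf a'$ and $\sigma$.

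For $\kappa\ne0$, rejecting when $\operatorname{sign}(\kappa)T>z_\alpha$ is thus asymptotically most powerful.

*Proof.* Part (a) is shown in the appendix. For (b), let $\varphi\in\{0,1\}$ be the decision of a test. Pass to a subsequence along which the power tends to its upper limit and $(T,\varphi)$ converges in law under both models.

Replacing the two models by $\tilde P_{d+1}$ and $\tilde P_d\otimes\gamma_n$ does not change these limits. Relative entropy decreases under maps and is weakly lower semicontinuous. By Lemma 3 with $\varepsilon\downarrow0$, the relative entropy between the two limit laws is at most $\kappa^2t/8=\mu^2/2$.

By (a), the marginals of $T$ already account for $\mu^2/2$. The chain rule then forces the conditional law of $\varphi$ given $T$ to be the same in both limits. So the limit is a randomized test of $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$, and the Neyman–Pearson lemma applies. ∎

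## 5 Undetectable confounding without overfitting

We now adopt the priors of Janzing and Schölkopf: $\mathbf a\sim\mathcal N(0,\sigma_a^2I)$ and $\mathbf c_0\sim\mathcal N(0,\sigma_c^2I)$, independently, with $\sigma_c>0$. Let $\tau$ be the normalized trace, and put
$$\sigma_0^2:=\sigma_a^2+\sigma_c^2\tau(\Sigma^{-1}),\qquad\bar\beta:=\sigma_c^2\tau(\Sigma^{-1})/\sigma_0^2 .$$
The number $\bar\beta$ is their high-dimensional approximation of $\beta$.

**Corollary 1 (two kinds of evidence).** Let $d\le c_0\ell$. Suppose a test has level $\alpha$ for the unconfounded models with causal vector drawn from $\mathcal N(0,\sigma_0^2I)$ and Gaussian noise of any variance. Then its power under the above priors is at most
$$\alpha+\frac32\,\bar\beta\,\Big\|\frac{\Sigma^{-1}}{\tau(\Sigma^{-1})}-I\Big\|_F+C\frac{\sqrt{nd}}\ell .$$

*Proof.* Apply Theorem 1 conditionally on $(\mathbf a,\mathbf c_0)$. In the resulting mixture of twins, $\mathbf a'\sim\mathcal N(0,\sigma_a^2I+\sigma_c^2\Sigma^{-1})$ is independent of $\sigma$. Replace its law by $\mathcal N(0,\sigma_0^2I)$, using $\mathrm{TV}(\mathcal N(0,A),\mathcal N(0,I))\le\frac32\|A-I\|_F$ (Devroye et al., 2018, Theorem 1.1). ∎

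The middle term comes from the spectral signal that Janzing and Schölkopf use. Everything else in the data is covered by the last term.

As an example, take $\Sigma=I$, $\sigma_a=0$ and $\kappa\ne0$, so that $\beta=1$. Let
$$\max(\ell,\ell^2/d^2)\ll n\ll\ell^2/d,$$
for instance $\ell=d^2$ and $d^2\ll n\ll d^3$. Then three things hold at once.

- **There is no overfitting.** We have $\|\hat{\mathbf a}-\mathbf a'\|^2=O_P(\sigma^2d/n)$ and $\sigma^2/\|\mathbf a'\|^2=O_P(\ell/d)$. The relative squared error is thus $O_P(\ell/n)$, which tends to zero.
- **The predictors are visibly non-Gaussian.** Consider the following variant of Mardia's (1970) kurtosis:
$$\zeta_d(w):=\|w\|^4-2(d+2)\|w\|^2+d(d+2). \tag{7}$$
Its Gaussian mean is zero. Given the frame, (5) yields $|\mathbb E\zeta_d(\mathbf X)|=|\kappa|\sum_j\|U_j\|^4\ge|\kappa|d^2/\ell$, and (4) bounds the standard deviation by $Cd$. The sample mean therefore detects non-Gaussianity with probability tending to one.
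- **Confounding is invisible.** By Corollary 1, the power of any test exceeds its level by at most $o(1)$. Hence no estimator of $\beta$ is consistent both for this model and for the unconfounded ones.

## 6 Discussion

For regular sources with $\kappa\neq0$ and $d\le c_0\ell$, independence of the sources starts to reveal confounding at $n\asymp\ell^2/d$. The number of sources, which is irrelevant for the population covariance method, thus decides whether higher-order statistics can add evidence against the twin. For fixed $\ell$, more predictors make this easier.

The density assumption cannot simply be dropped. For sources with values $\pm1$, any $\ell+1$ source vectors satisfy a nontrivial integer relation, and the values of $Y$ inherit it. Under the twin this has probability zero, so the total variation distance equals one at $n=\ell+1$.

Our lower bound does not cover skewed or heavy-tailed sources, or the range $d>c_0\ell$. It also concerns the average over rotations, so particular mixing matrices may be easier.

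## References

- Anderson, Belkin, Goyal, Rademacher, Voss (2014). The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. arXiv:1311.2891.
- Auddy, Yuan (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Bi, Xiao, Bai, Calhoun (2026). A 1/R law for kurtosis contrast in balanced mixtures. arXiv:2602.22334.
- Bobkov, Chistyakov, Götze (2019). Rényi divergence and the central limit theorem. *Ann. Probab.* 47.
- Bobkov, Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- Devroye, Mehrabian, Reddad (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
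- Diaconis, Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.
- Entner, Hoyer, Spirtes (2012). Statistical test for consistent estimation of causal effects in linear non-Gaussian models. *AISTATS.*
- Hall, Li (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* 21.
- Han (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Inform. Control* 36.
- Hoyer, Shimizu, Kerminen, Palviainen (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.* 49.
- Janzing, Schölkopf (2018). Detecting non-causal artifacts in multivariate linear regression models. arXiv:1803.00810.
- Koenker (1981). A note on studentizing a test for heteroscedasticity. *J. Econometrics* 17.
- Leeb, Steinberger (2019). Statistical inference with F-statistics when fitting simple models to high-dimensional data. arXiv:1902.04304.
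- Mardia (1970). Measures of multivariate skewness and kurtosis with applications. *Biometrika* 57.
- Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.
- Nath, Yuan (2026). Linear regression beyond covariance: latent slope spectra from higher-order cumulants. arXiv:2610.17772.
- Reeves (2016). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.
- Rendsburg, Vankadara, Ghoshdastidar, von Luxburg (2022). A consistent estimator for confounding strength. arXiv:2211.01903.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.

## 7 Appendix

### 7.1 Proof of Lemma 1

We write each source as a Gaussian with a random *complex* variance. This turns the overlap into the mean of a determinant, which we bound first. For $\xi\in\mathbb C^\ell$, put $\Delta_V(\xi):=V^T\operatorname{diag}(\xi)V$. Logarithms and powers of determinants are defined by the power series of $\log(I+\cdot)$.

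**Lemma 4 (a random determinant).** There are absolute constants $\eta_0,C_2>0$ with the following property. Let $V,V'$ be $m$-frames whose rows have squared norm at most $\delta$. Let $\xi_1,\dots,\xi_{2\ell}$ be i.i.d. and centered, on a circle about $0\in\mathbb C$ of radius at most $\rho$, where $\rho\ge1$. Assume their density relative to the uniform law lies in $[1/2,3/2]$. Put
$$\Delta=\Delta_V(\xi_1,\dots,\xi_\ell),\qquad\Delta'=\Delta_{V'}(\xi_{\ell+1},\dots,\xi_{2\ell}),\qquad G=\{\|\Delta\|,\|\Delta'\|\le1/4\}.$$
Suppose $\eta:=\rho^2\delta\le\eta_0$ and $\mathbb P(G^c)\le\ell^{-8}$. Then there is a bounded function $\Phi(\xi)$, equal to $-\frac12\log\det(I-\Delta\Delta')$ on $G$, such that
$$|\mathbb E\Phi|\le C_2\rho^4Q,\qquad\mathbb Ee^{\operatorname{Re}(\lambda\Phi)}\le e^{C_2\rho^4Q}\quad(\lambda\in\mathbb C,\ |\lambda|\le2).$$

*Proof.* All constants in this proof are absolute. We use self-consistent resolvent estimates of the kind customary in random matrix theory.

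*Functional inequalities.* The law of $\xi$ satisfies a logarithmic Sobolev inequality with constant $C\rho^2$. This follows from the inequality on the circle by bounded perturbation and tensorization (Bakry et al., 2014, Chapter 5). For real Lipschitz $f$, with local Lipschitz constant $|\nabla f|$, it gives
$$\mathbb E|f-\mathbb Ef|^p\le C\rho^p\,\mathbb E|\nabla f|^p\quad(p=2,4), \tag{8}$$
$$\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{C_3\rho^2|\nabla f|^2}. \tag{9}$$
Here (8) is the Poincaré inequality applied to $f$ and to $(f-\mathbb Ef)^2$. Inequality (9) is Theorem 2.1 of Bobkov and Götze (1999).

*The resolvent.* Let $\mathcal V=\operatorname{diag}(V,V')$, $\Omega=\begin{pmatrix}0&I\\I&0\end{pmatrix}$ and $H=\mathcal V\Omega\mathcal V^T$. Then $H_{ii}=0$, $\sum_kH_{ik}^2\le\delta$ and $\sum_{i,k}H_{ik}^4=2Q$. On the closed convex set $\mathcal K=\{\|\Delta\|,\|\Delta'\|\le1/2\}\subset\mathbb C^{2\ell}$, define
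$$\Phi=-\tfrac12\log\det(I-\Delta\Delta'),\qquad R=\mathcal V\big(\Omega-\operatorname{diag}(\Delta,\Delta')\big)^{-1}\mathcal V^T .$$
The matrix $R$ is complex symmetric, and the inverse in its definition has norm at most $2$. Hence
$$\|R\|\le2,\qquad|R_{ik}|\le2\delta,\qquad\sum_k|R_{ik}|^2\le4\delta. \tag{10}$$
Moreover,
$$\partial_j\Phi=R_{jj}/2,\qquad\partial_jR_{ik}=R_{ij}R_{jk},\qquad R=H+H\operatorname{diag}(\xi)R.$$
Extend $\Phi$ and $R$ to $\mathbb C^{2\ell}$ by composing with the nearest point projection onto $\mathcal K$. This projection is $1$-Lipschitz, so (10) and the gradient bounds implied by these derivatives hold everywhere. Put
$$J_2=\sum_j|R_{jj}|^2,\qquad J_4=\sum_{i,k}|R_{ik}|^4 .$$
We first show that $\mathbb EJ_2\le C\rho^2Q$.

*Fluctuations.* The matrix $A=(|R_{ik}|^2)$ satisfies $\|A\|\le4\delta$ and $\|A\|_F^2=J_4$. Applying (8) to real and imaginary parts gives
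$$\sum_i\mathbb E|R_{ii}-\mathbb ER_{ii}|^2\le C\rho^2\,\mathbb EJ_4,\qquad
\sum_{i,k}\mathbb E|R_{ik}-\mathbb ER_{ik}|^4\le C\rho^4\,\mathbb E\|A^2\|_F^2\le C\eta^2\,\mathbb EJ_4. \tag{11}$$

*Means.* Let $R^{(j)}$ be $R$ evaluated after setting $\xi_j=0$. On $G$, this point still lies in $\mathcal K$, because $\rho\delta\le1/4$. The rank-one update formula gives $R^{(j)}_{jk}=R_{jk}/(1+\xi_jR_{jj})$. Thus, on $G$,
$$\xi_jR_{jk}=\xi_jR^{(j)}_{jk}+x_jR_{jk},\qquad x_j:=\frac{\xi_j^2R_{jj}}{1+\xi_jR_{jj}}. \tag{12}$$
We have $|x_j|\le2\rho^2|R_{jj}|$ everywhere, and $\mathbb E\,\xi_jR^{(j)}_{jk}=0$ by independence. Insert (12) into $R=H+H\operatorname{diag}(\xi)R$. Off $G$, the entries on both sides of the resulting identity are $O(\ell)$. Therefore
$$\mathbb ER_{ik}=H_{ik}+\mathbb EN_{ik}+O(\ell^{-7}),\qquad N:=H\operatorname{diag}(x)R. \tag{13}$$

By (10) and Cauchy–Schwarz, the matrix $(H_{ij}R_{ji})$ has absolute row and column sums at most $2\delta$. Hence
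$$\sum_i|N_{ii}|^2\le4\delta^2\|x\|^2\le C\eta^2J_2 .$$
Likewise $|N_{ik}|\le2\delta\max_j|x_j|\le8\eta\delta$, and $\|N\|_F^2\le4\delta\|x\|^2$. These two bounds give
$$\sum_{i,k}|N_{ik}|^4\le C\eta^5\rho^{-2}J_2 .$$
Combining these estimates with (11), (13) and $Q\ge\ell^{-2}$ yields
$$\mathbb EJ_2\le C\big(\rho^2\,\mathbb EJ_4+\eta^2\,\mathbb EJ_2+Q\big),\qquad
\mathbb EJ_4\le C\big(Q+\eta^2\,\mathbb EJ_4+\eta^5\rho^{-2}\,\mathbb EJ_2\big).$$
For small $\eta_0$ it follows that $\mathbb EJ_2\le C\rho^2Q$.

*The mean of $\Phi$.* On $G$ we have $\Phi(\xi)=\frac12\int_0^1\sum_j\xi_jR_{jj}(y\xi)\,dy$. For $0<y\le1$, the vector $y\xi$ also satisfies the hypotheses of the lemma. Applying (12) to it, with $k=j$, gives
$$|\mathbb E\Phi|\le\rho^2\sup_y\mathbb EJ_2(y\xi)+O(\ell^{-7})\le C\rho^4Q .$$

*Exponential moments.* Since $|\nabla\operatorname{Re}(\lambda\Phi)|^2\le J_2$, inequality (9) gives
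$$\mathbb Ee^{\operatorname{Re}(\lambda\Phi)}\le e^{2|\mathbb E\Phi|}\,\mathbb Ee^f,\qquad f:=C_3\rho^2J_2 .$$
By (10), $|\nabla J_2|^2\le64\delta^2J_2$. Thus $C_3\rho^2|\nabla f|^2\le64C_3^2\eta^2f\le f/2$. A second use of (9) gives $\mathbb Ee^f\le e^{\mathbb Ef}(\mathbb Ee^f)^{1/2}$. Hence $\mathbb Ee^f\le e^{2\mathbb Ef}\le e^{C\rho^4Q}$. ∎

We now prove Lemma 1.

**Step 1: complex variances.** Let $\phi$ be the characteristic function of $Z_1$. By symmetry and multiplication of power series,
$$e^{x^2/2}\phi(x)=\sum_{k\ge0}b_k\frac{(-x^2/2)^k}{k!},\qquad b_k=\sum_{j=0}^k\binom kj(-1)^{k-j}\frac{\mathbb EZ_1^{2j}}{(2j-1)!!}.$$
Thus $b_0=1$, $b_1=0$, $b_2=\kappa/3$ and $|b_k|\le(K+1)^k$. Put $r=5(K+1)$. Let $s_1=re^{i\vartheta}$, where $\vartheta$ has the following density relative to the uniform law:
$$1+2\sum_{k\ge2}b_kr^{-k}\cos k\vartheta\in[0.9,1.1].$$
Then $\mathbb Es_1^k=b_k$, so $\phi(x)=\mathbb Ee^{-(1+s_1)x^2/2}$. Let $s$ consist of $\ell$ independent copies of $s_1$. The characteristic function of $V^T\mathbf Z$ is
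$$\hat p_V(\omega)=\prod_j\phi(\langle v_j,\omega\rangle)=\mathbb E_s\exp\big(-\tfrac12\omega^T(I+\Delta_V(s))\omega\big). \tag{14}$$

**Step 2: truncation.** Fix $z_0\ge2$, to be chosen in Step 4 in terms of $r$ and $\varepsilon$ only. The constants $c_2,\dots,c_5$ below may depend on $z_0$, and $c_1$ is chosen last. A small $c_1$ also forces $\ell$ to be large.

Let $G_V=\{\|\Delta_V(s)\|\le1/(4z_0)\}$. For a unit vector $y$ and a uniform frame $V$, the vector $Vy$ is distributed as $g/\|g\|$ with $g\sim\gamma_\ell$. So $y^T\Delta_V(s)y$ is distributed as $\sum_js_jg_j^2/\|g\|^2$. Bernstein's inequality and a $1/4$-net, applied to the real and imaginary parts, give
$$\mathbb E_V\mathbb P_s(G_V^c)\le C\,9^me^{-c_2\ell}.$$

Define $\hat q_V$ by inserting $1_{G_V}$ into the expectation in (14). For $\|\omega\|^2\le c_2\ell/r$, we have
$$|\hat p_V-\hat q_V|(\omega)\le\mathbb P_s(G_V^c)\,e^{c_2\ell/2}e^{-\|\omega\|^2/2}.$$
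For the remaining frequencies, we use $|\hat q_V(\omega)|\le e^{-3\|\omega\|^2/8}$ and bound $\hat p_V$ separately.

Put $\chi(x)=\mathbb E|\phi(xg_1)|$. The event $\|g\|^2\le2\ell$ has probability at least $1/2$ and is independent of $g/\|g\|$. Substituting $\omega=\|g\|y$ therefore gives
$$\mathbb E_V\int_{\|\omega\|^2>c_2\ell/r}|\hat p_V|\,d\omega\le2(2\ell)^{m/2}\int_{\|y\|^2>c_2/(2r)}\chi(\|y\|)^\ell\,dy .$$
The function $\chi$ is continuous and less than $1$ on $(0,\infty)$. A bounded density has $\phi\in L^2$, so $\chi(x)\le Cx^{-1/2}$. Hence $\chi(x)\le e^{-c_3}(1+x^2)^{-c_3}$ on the range of integration. For $m\le c_3\ell/2$,
$$\int_{\mathbb R^m}(1+\|y\|^2)^{-c_3\ell}dy=\pi^{m/2}\frac{\Gamma(c_3\ell-m/2)}{\Gamma(c_3\ell)}\le(C/\ell)^{m/2}.$$

Altogether, $\mathbb E_V\|\hat p_V-\hat q_V\|_{L^1}$ and $\mathbb E_V\mathbb P_s(G_V^c)$ are at most $C^me^{-2c_4\ell}$ for some $c_4>0$. Let $\mathcal G$ consist of the frames with
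$$\|\hat p_V-\hat q_V\|_{L^1}\le e^{-c_4\ell},\qquad\mathbb P_s(G_V^c)\le e^{-c_4\ell},\qquad\max_j\|v_j\|^2\le\delta .$$
These conditions are invariant under right multiplication by orthogonal matrices. By Markov's inequality and chi-square tail bounds, they hold with probability at least $1-\ell^{-2}$ for small $c_1$. This proves claim 1.

**Step 3: reduction to a determinant.** Let $B=\{\|w\|^2\le c_4\ell\}$. Sub-Gaussianity gives $\mathbb Ee^{\|V^T\mathbf Z\|^2/(4K)}\le2^{m/2}$. Thus $\mathbb P(V^T\mathbf Z\notin B)\le2^{m/2}e^{-c_4\ell/(4K)}$, which proves claim 2.

For $V\in\mathcal G$, let $p_V$ and $q_V$ be the inverse Fourier transforms. Writing $\Delta=\Delta_V(s)$, we have
$$\frac{q_V}{\gamma_m}(w)=\mathbb E_s\Big[1_{G_V}\det(I+\Delta)^{-1/2}\exp\big(\tfrac12w^T(I-(I+\Delta)^{-1})w\big)\Big].$$
Its modulus is at most $(4/3)^{m/2}e^{\|w\|^2/6}$. On $B$ we also have $|p_V-q_V|/\gamma_m\le C^me^{-c_4\ell/2}$. It follows that, in $L^2(\gamma_m)$,
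$$\|q_V/\gamma_m\|\le C^m,\qquad\|L_V-q_V/\gamma_m\|\le C^me^{-c_5\ell}.$$

Let $\Delta'=\Delta_{V'}(s')$, with $s'$ an independent copy of $s$. Define
$$\Psi(z):=\mathbb E\big[1_{G_V}(s)\,1_{G_{V'}}(s')\det(I-z^2\Delta\Delta')^{-1/2}\big],\qquad|z|\le z_0 .$$
For real $\Delta,\Delta'$, the product of the Gaussian densities with covariances $I+\Delta$ and $I+\Delta'$, divided by $\gamma_m$, has integral $\det(I-\Delta\Delta')^{-1/2}$. By analyticity, this remains true for complex symmetric matrices of norm less than $1/3$. Hence $\int q_Vq_{V'}/\gamma_m\,dw=\Psi(1)$, and for small $c_1$,
$$|F-\Psi(1)|\le\ell^{-4}. \tag{15}$$

**Step 4: the two bounds.** For small $c_1$, Lemma 4 applies to $\xi=z(s,s')$ with $\rho=rz_0$, for every $0<|z|\le z_0$. Taking $z=\lambda=1$ gives $F\le e^{C_2\rho^4Q}+\ell^{-4}\le e^{C_1Q}$.

Now let $Q\le c_1\le1/(C_2\rho^4)$. We use the elementary inequality
$$|e^\Phi-1-\Phi|\le2(\cosh(2\operatorname{Re}\Phi)-1)+2(\cosh(2\operatorname{Im}\Phi)-1).$$
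Lemma 4 with $\lambda=\pm2,\pm2i$ then gives $|\mathbb Ee^\Phi-1|\le C\rho^4Q$. The product of the indicators in $\Psi$ vanishes with probability at most $\ell^{-8}$, so Cauchy–Schwarz gives $|\Psi(z)-\mathbb Ee^\Phi|\le2\ell^{-4}$. Thus
$$|\Psi(z)-1|\le C_4r^4z_0^4Q\qquad(|z|\le z_0),$$
with an absolute constant $C_4$.

The function $\Psi$ is even and analytic. By Cauchy's estimate, its Taylor coefficients of order at least six have moduli summing to at most $2C_4r^4Q/z_0^2$. Choose $z_0$ so that this is at most $\varepsilon Q/2$.

In the lower coefficients, removing the indicators costs $O(r^4m^2\ell^{-8})$. The coefficients of $1$ and $z^2$ then become $1$ and $\frac12\mathbb E\operatorname{tr}\Delta\Delta'=0$. The coefficient of $z^4$ becomes
$$\tfrac18\mathbb E(\operatorname{tr}\Delta\Delta')^2+\tfrac14\mathbb E\operatorname{tr}\big((\Delta\Delta')^2\big)=\Big(\frac18+\frac14\Big)b_2^2\,Q=\frac{\kappa^2}{24}Q .$$
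Since $Q\ge\ell^{-2}$, this error and the one in (15) are together at most $\varepsilon Q/2$ for large $\ell$. This proves claim 3. ∎

### 7.2 Proof of Lemma 3

We fix $\varepsilon$ and pass to the limit (3). Constants denoted by $C$ do not depend on $\varepsilon$, and unmarked norms of functions are in $L^2(\gamma_m)$.

For $0\le i<n$, let $L^{(i)}$ be the posterior mean of $L_V$ given the first $i$ rows of the array. By the chain rule,
$$f(m)=\sum_{i<n}\mathbb E\,\mathrm{KL}(L^{(i)}\gamma_m\|\gamma_m).$$
We show that every $L^{(i)}$ is close to one fixed radial function.

**The norm of $L^{(i)}$.** Let $\langle\cdot\rangle$ denote the average over two independent posterior draws $V,V'$. Then $\|L^{(i)}\|^2=\langle F\rangle$. Let $\Lambda$ be the density of the first $i$ rows relative to $\gamma_{im}$. For any function $g(V,V')\ge0$, Cauchy–Schwarz and Bayes' formula give
$$\mathbb E\langle g\rangle=\int\langle g\rangle\Lambda\,d\gamma_{im}\le\Big(\int\langle g^2\rangle\Lambda^2\,d\gamma_{im}\Big)^{1/2}=\big(\mathbb E_{V,V'}\,g^2F^i\big)^{1/2}.$$
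In the last expression, $V$ and $V'$ are independent and uniform on $\mathcal G$. Take $g=F1_{\mathcal E}$ with $\mathcal E=\{Q>(1+\varepsilon)Q_0\}$. Then
$$\mathbb E\langle F1_{\mathcal E}\rangle\le\big(\mathbb P(\mathcal E)\,\mathbb Ee^{2C_1(n+1)Q}\big)^{1/4}.$$

Since $n\delta^2/\ell\to0$, Lemma 2 bounds the exponential moment by $e^{O(m)}$. It also bounds $\mathbb P(\mathcal E)$ by $4\exp(-\varepsilon^2\ell Q_0/(C\delta^2))$. Because $m/\ell\to0$,
$$\frac{\ell Q_0/\delta^2}{m+\log\ell}\asymp\frac{\ell m^2}{(m+\log\ell)^3}\to\infty .$$
Hence $\mathbb E\langle F1_{\mathcal E}\rangle=o(\ell^{-2})$. Off $\mathcal E$, the second bound of Lemma 1 applies. So eventually, uniformly in $i$,
$$\mathbb E\|L^{(i)}-1\|^2\le\Big(\frac{\kappa^2}{24}+C\varepsilon\Big)Q_0. \tag{16}$$

**The radial part exhausts this norm.** The polynomial $\zeta_m$ from (7) has Gaussian mean zero and $\|\zeta_m\|^2=8m(m+2)$. Put
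$$x_0:=\frac{\kappa\,\zeta_m}{8(\ell+2)},\qquad\text{so that}\qquad\|x_0\|^2=\frac{\kappa^2Q_0}{24}.$$
By (5), $\mathbb E\zeta_m(V^T\mathbf Z)=\kappa\sum_j\|v_j\|^4$. The mean of this over uniform frames is $\kappa m(m+2)/(\ell+2)$. Conditioning on $\mathcal G$ and $B$ changes it by $O(m/\ell^2)$. Since $\mathbb EL^{(i)}=L^{(0)}$, we obtain
$$\mathbb E\int(L^{(i)}-1)\,x_0\,d\gamma_m=\|x_0\|^2+o(Q_0).$$
Together with (16), this shows that eventually
$$L^{(i)}=1+x_0+x_1,\qquad\mathbb E\|x_1\|^2\le C\varepsilon Q_0. \tag{17}$$

**Relative entropies.** For $x\ge-1$,
$$\big|(1+x)\log(1+x)-x-x^2/2\big|\le\min(x^2,|x|^3).$$
At $x=x_0+x_1$, the right side is at most $8|x_0|^3+4x_1^2$. As $x_0$ is a polynomial of degree four, Gaussian hypercontractivity gives $\int|x_0|^3d\gamma_m\le CQ_0^{3/2}$. Thus (17) implies, eventually,
$$\frac{f(m)}n\le\frac{\kappa^2m(m+2)}{16(\ell+2)^2}+C\sqrt\varepsilon\,Q_0 .$$

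Relative entropy with respect to a product measure is superadditive. So $f(d)/n$ is at least the relative entropy of the first $d$ entries of one row. Their density is the Gaussian conditional expectation of $L^{(0)}$ given these coordinates. This operation contracts $L^2$ and maps $\zeta_m$ to $\zeta_d$. The same expansion therefore gives
$$\frac{f(d)}n\ge\frac{\kappa^2d(d+2)}{16(\ell+2)^2}-C\sqrt\varepsilon\,Q_0 .$$

Inserting both bounds into (2), we obtain
$$\mathrm{KL}(\tilde P_{d+1}\|\tilde P_d\otimes\gamma_n)\le\frac{\kappa^2n(m+d+2)}{16(\ell+2)^2}+\frac{C\sqrt\varepsilon\,nQ_0}{m-d}.$$
The claim follows from $m/d\to1+\varepsilon^{1/4}$. ∎

### 7.3 Proof of Theorem 3(a)

Note that (3) implies $d/n\to0$. Let $(W_i,e_i)$ be the samples in (1), and put
$$k_i=\frac{nh_i-d}{\sqrt{2nd}},\qquad k_i^\circ=\frac{\|W_i\|^2-d}{\sqrt{2nd}}.$$
Given the frame, (5) shows that
$$\operatorname{Var}\|W\|^2=2d+\kappa\sum_j\|U_j\|^4=2d+O_P(d^2/\ell).$$
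By (4), it follows that $\|k^\circ\|\to1$ and $\max_i|k_i^\circ|\to0$ in probability.

**Leverages can be replaced by squared norms.** We claim that $\|k-k^\circ\|\to0$ in probability. Let $\hat C=\frac1n\sum_iW_iW_i^T$ and $\hat C_i=\hat C-\frac1nW_iW_i^T$. There is a deterministic sequence $\epsilon_n\to0$ such that, with probability tending to one,
$$\|\hat C-I\|\le\epsilon_n,\qquad\max_i\|W_i\|^2\le\epsilon_nn .$$

Put $q_i=W_i^T\hat C_i^{-1}W_i$. Condition on the frame and on $\hat C_i$, and suppose $\|\hat C_i-I\|\le2\epsilon_n$. By (4), $q_i-\|W_i\|^2$ then has mean $\operatorname{tr}\hat C_i^{-1}-d$ and variance $O(\epsilon_n^2d)$. On the displayed event, this mean is within $O(\epsilon_n)$ of $\operatorname{tr}\hat C^{-1}-d$, which does not depend on $i$. So the vector $(q_i-\|W_i\|^2)_i$ is within $o_P(\sqrt{nd})$ of a constant vector. In particular, $(q_i)_i$ is within $O_P(\sqrt{nd})$ of one.

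Next, $nh_i=q_i/(1+q_i/n)$. The map $q\mapsto q-q/(1+q/n)$ is $O(\epsilon_n)$-Lipschitz on $[0,2\epsilon_nn]$. Thus $(q_i-nh_i)_i$ is also within $o_P(\sqrt{nd})$ of a constant vector.

It follows that $k-k^\circ$ is within $o_P(1)$ of a constant vector. Since $\sum_ik_i=0$ and $\sum_ik_i^\circ=O_P(1)$, the claim follows. It also gives $\max_ih_i\to0$ in probability.

**Unconfounded models.** Take $\sigma=1$. Let $\Pi$ be the hat matrix and $A=\operatorname{diag}(k)$. Writing $e$ for the vector of noise values, we have
$$\sum_ik_i(\hat e_i^2-e_i^2)=e^T\Gamma e,\qquad\Gamma=\Pi A\Pi-\Pi A-A\Pi .$$
Here $\operatorname{tr}\Gamma=-\|k\|^2\sqrt{2d/n}$ and $\|\Gamma\|_F^2\le9\|k\|^2\max_ih_i$. Both tend to zero in probability. Since $e$ is independent of $\Gamma$ and has finite fourth moments, $e^T\Gamma e\to0$ in probability.

Further, $\mathbb E\sum_i(\Pi e)_i^4\le C\,\mathbb E\sum_ih_i^2\le Cd=o(n)$. So the sample variance of the $\hat e_i^2$ tends to $\operatorname{Var}e_1^2$. Using $\sum_ik_i=0$ and $\|k-k^\circ\|\to0$, we obtain
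$$T=\frac{\sum_ik_i^\circ(e_i^2-1)}{\sqrt{\operatorname{Var}e_1^2}}+o_P(1).$$
By Lindeberg's theorem, applied conditionally on the $W_i$, this converges to $\mathcal N(0,1)$.

**The confounded model.** Put $y_i=(e_i^2-1)(\|W_i\|^2-d)/(2\sqrt d)$. Under the twin, the preceding display and the law of large numbers give
$$T-\frac1{\sqrt n}\sum_iy_i\to0,\qquad\frac1n\sum_iy_i^2\to1\qquad\text{in probability}. \tag{18}$$
By Lemma 3, the two models are within $o(1)$ in total variation of a pair of laws with bounded relative entropy. Events of vanishing probability under the twin therefore have vanishing probability under $P_{\rm conf}$. So (18) holds there too.

Under $P_{\rm conf}$ and given the frame, the $y_i$ are i.i.d. with uniformly bounded fourth moments, by (4). The second part of (18) thus forces their conditional second moment to tend to $1$ in probability. Their conditional mean is $\kappa D/(2\sqrt d)$, and (6) gives
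$$\sqrt n\,\frac{\kappa D}{2\sqrt d}\to\frac{\kappa\sqrt t}2=\mu\qquad\text{in probability}.$$
Lyapunov's theorem, applied conditionally on the frame, shows that $T$ converges in law to $\mathcal N(\mu,1)$. ∎
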